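# Optimal Rotation Invariance of Local Spherical CNNs on Signals of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) lose exact rotation equivariance on a mesh. The known estimate for PDO-eS²CNNs is an $O(\rho)$ upper bound for one layer and smooth inputs, where $\rho$ is the mesh spacing. We ask how far it can be improved for globally pooled outputs, in the worst case over single-channel signals in a Hölder class $C^s$.

To each smooth pooled PDO feature we attach a weight $\omega(s)$, read off from its Euler–Lagrange operator. If $\omega(s)\le s$, the least invariance error of a network that approximates the feature on a quasi-uniform mesh is $\Theta(\rho^s r^{-\omega(s)})$. Here the receptive radius $r$ ranges from a fixed multiple of $\rho$ to a small constant. If $\omega(s)\ge s$ and $r=O(\rho)$, the error cannot tend to zero. The lower bounds allow arbitrary local computations. For $s\le2$, only three families of features admit vanishing error with $r=O(\rho)$, and their smoothness thresholds are $0$, $1$ and $4/3$. For a cubic feature in the third family, the least squares discretization on the icosahedral mesh fails for every $s\le2$, while another formula on the same stencil has the optimal error $\rho^{3s-4}$ for $4/3<s\le2$.

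| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $f$ | A signal on $\mathcal S^2$ | $s$ | Its Hölder exponent |
| $X,\rho$ | The mesh and its spacing | $r$ | The receptive radius |
| $A$ | A pooled discrete network | $\mathrm{Err}_{s,M}$ | Its invariance error |
| $F$ | A pooled PDO feature | $E$ | Its Euler–Lagrange operator |
| $\omega(s)$ | The weight of $F$ | $\mu$ | The mesh factor |
| $Q$ | Local reconstruction | $S_h$ | Smoothing at scale $h$ |

*Table 1: Notation.*

## Introduction

A classifier for spherical data should give the same answer when its input is rotated. A common design applies equivariant local layers and then pools over the sphere. Shen et al. (2021) build the layers from PDOs of order at most two, which they estimate by least squares from the neighbors of each vertex of an icosahedral mesh. They bound the spatial equivariance error of one layer by $O(\rho)$, and propose other meshes and better numerical methods as ways to reduce it.

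Their bound rests on a third-order Taylor remainder. It does not cover rougher signals or compositions of layers, and it sets no limit on what a better method could do.

Such a limit does not follow from the difficulty of estimating derivatives, because an inaccurate network can be very nearly invariant. Heavy smoothing of the input is an example. We show that the obstruction comes from combining invariance with a small receptive field, and we measure it for pooled outputs and single-channel inputs.

The results are the following.

- Every local network is close, on $C^{2s}$ signals, to an exactly invariant PDO feature of order less than $2s$. The distance is controlled by its invariance error on $C^s$. For $s\le1$ it is close to a statistic of the intensity histogram (Theorem 1).
- For each smooth pooled PDO feature, we decide whether stencils of radius $O(\rho)$ can make the error vanish on $C^s$. When they can, we find the optimal rate on quasi-uniform meshes, including its dependence on the receptive radius (Theorems 2 and 3).
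- For $s\le2$ we classify the features whose error can vanish. All have densities of order at most two, whatever the depth of the network that defines them (Theorem 4).
- For the volume feature we give a one-ring formula that is optimal for $4/3<s\le2$, a range in which least squares fails (Theorem 5).

For example, on $C^3$ signals and with radius of order $\rho$, the best error for the one-layer feature $\int(\Delta f)^2$ is $\Theta(\rho^2)$. For the two-layer feature $\int(\Delta^2f)^2$ the error stays above a positive constant.

Related Work and Prior Knowledge give the background. Limits of Local Networks states the lower bounds, and Implementation gives the matching constructions. All proofs are in the final section.

## Related Work

PDO layers on spherical meshes were introduced by Jiang et al. (2019). Shen et al. (2020) obtain second-order equivariance for a planar layer, and Shen et al. (2021) give the spherical bound above. Defferrard et al. (2020) prove asymptotic equivariance of a graph Laplacian with growing neighborhoods. Errors have also been measured numerically, from Cohen et al. (2018) to Mulder et al. (2026). Aliasing is a recognized cause of lost invariance (Azulay and Weiss 2019). We know of no earlier matching bounds for arbitrary local networks on Hölder classes.

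Three neighboring subjects ask different questions. Svane (2014) proves that local estimators of intrinsic volumes of binary images are biased. Birgé and Massart (1995) study the accuracy of statistical estimators of integral functionals. Peetre (1960) shows that linear operators which do not enlarge supports are differential. Theorem 1 is a quantitative nonlinear statement in the spirit of the last result.

Several ingredients are borrowed. Counting high derivatives in an Euler–Lagrange expression, and the Monge–Ampère form of second-order variational equations, are classical (Anderson and Duchamp 1980; see also Ball, Currie and Olver 1981). The upper bound uses a mollification argument like that of Constantin, E and Titi (1994). Fractional thresholds for Hessian determinants appear in Baer and Jerison (2015), and $C^{1,1/3}$ appears in the Monge–Ampère theory of Cao, Hirsch and Inauen (2023). The lower bound uses random smoothing, familiar from Cohen, Rosenfeld and Kolter (2019). The one-ring formula is the classical volume of a polytope in terms of its support numbers (Schneider 2014), related to the scheme of Oliker and Prussner (1988). What we prove about that formula is its invariance rate and its optimality.

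## Prior Knowledge

### Signals and Local Networks

For $s=m+\theta$ with $m$ an integer and $0<\theta\le1$, let $\|f\|_s$ be a rotation-invariant $C^{m,\theta}$ norm. Thus $C^1$ means Lipschitz. We write $\|f\|_0$ for the supremum norm, $B(P,r)$ for a closed geodesic cap, and $\pi_Rf=f\circ R^{-1}$.

An **$r$-local network** on a finite mesh $X\subset\mathcal S^2$ is a finite sum

$$A(f)=\sum_i a_i\big(f|_{X\cap B(P_i,r)}\big),\tag{1}$$

where each $a_i$ is a Borel function that is bounded on bounded sets. This describes one channel of a CNN after weighted global average pooling and before the fully connected head. It permits ReLUs, local maxima, any number of hidden channels and orientations, and unshared weights. Its invariance error is

$$\mathrm{Err}_{s,M}(A)=\sup\{|A(\pi_Rf)-A(f)|:\ R\in SO(3),\ \|f\|_s\le M\}.\tag{2}$$

The lower bounds cover two kinds of mesh:

- $X$ is $\rho$-separated, in which case we set $\mu=1$;
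- $X$ is any set of at most $\rho^{-2}$ points, in which case we set $\mu=1+\log(r/\rho)$.

In both cases $\mu=O(1)$ when $r=O(\rho)$. For upper bounds, $X$ is **quasi-uniform**: it is $\rho$-separated and its covering radius is at most a fixed multiple of $\rho$.

### Pooled PDO Features

We use the orthographic charts of Shen et al. (2021),

$$\varphi_P^{-1}(x)=\bar P\,(x_1,x_2,\sqrt{1-|x|^2})^T,$$

where the rotation $\bar P$ takes the north pole to $P$. The jet $J^kf(P)=(u_\alpha)_{|\alpha|\le k}$ lists the derivatives of $f\circ\varphi_P^{-1}$ at $0$. A **pooled PDO feature of order $k$** is

$$F(f)=\int_{\mathcal S^2}\ell\big(J^kf(P)\big)\,dP,\tag{3}$$

where the density $\ell$ is smooth and unchanged by rotating the chart. Such an $F$ is exactly invariant. An exactly equivariant stack of $L$ second-order PDO layers with smooth activations, averaged over orientations and positions, has this form with $k=2L$.

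Integration by parts defines the Euler–Lagrange operator $E$ through

$$DF(f)[g]=\int g\,E(f).$$

By equivariance, $E(f)(P)=e(J^{2k}f(P))$ for one smooth function $e$. If $F$ is nonconstant, then $e\not\equiv0$, and we define its **weight** by

$$\omega(s)=\sup\Big\{\sum_{i=1}^j(|\alpha_i|-s):\ j\ge0,\ \frac{\partial^je}{\partial u_{\alpha_1}\cdots\partial u_{\alpha_j}}\not\equiv0\Big\}\in[0,\infty].\tag{4}$$

Indices with $|\alpha_i|\le s$ can be dropped without lowering the sum. Hence $\omega(s)$ is finite exactly when $e$ is a polynomial in the derivatives of order above $s$. In that case it is the largest total excess over $s$ in any monomial, and the supremum is attained.

## Limits of Local Networks

### Nearly Invariant Networks Are Nearly PDO Features

The first result makes no assumption about what the network computes.

**Theorem 1.** *For every $s>0$ there are $M,C,r_0>0$ such that the following holds for every $r$-local network $A$ with $\rho\le r\le r_0$.*

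*(a) There is a pooled PDO feature $F$ of order $\lceil2s\rceil-1$ such that*

$$|A(f)-F(f)|\le C\mu(r/\rho)^s\,\mathrm{Err}_{s,M}(A)\quad\text{whenever }\|f\|_{2s}\le1.$$

*(b) Suppose $s\le1$, and let $H(c)$ be the output of $A$ on the constant signal $c$. Then*

$$\Big|A(f)-\frac1{4\pi}\int H(f(P))\,dP\Big|\le C\mu(r/\rho)^s\,\mathrm{Err}_{s,M}(A)\quad\text{whenever }\|f\|_s\le1.$$

Suppose a network with $r=O(\rho)$ separates two signals in the Lipschitz unit ball that have the same histogram. By (b), its invariance error on Lipschitz signals is at least a fixed fraction of that separation, however fine the mesh.

### The Lower Bound for a Given Feature

**Theorem 2.** *Let $F$ be a nonconstant pooled PDO feature and let $\sigma\ge s>0$. There are $M,\delta,c,r_0>0$ and a bounded subset $K$ of a finite-dimensional space of smooth signals with the following property. If $\rho\le r\le r_0$ and an $r$-local network $A$ satisfies $|A-F|\le\delta$ on $K$, then*

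$$\mathrm{Err}_{s,M}(A)\ge\frac c\mu\,\min\{1,\rho^sr^{-\sigma}\}\;r^{(\sigma-\omega(\sigma))_+}.\tag{5}$$

*For $\sigma=s$, the right side is $c\mu^{-1}\rho^sr^{-\min\{s,\omega(s)\}}$.*

Neither $K$ nor $\delta$ depends on the mesh. The theorem therefore needs no convergence rate. It applies even to a network trained separately at each resolution to a fixed accuracy.

The mechanism is as follows. A small perturbation can be assembled from pieces, each of which vanishes on some rotated copy of the mesh. A nearly invariant network must nearly ignore each piece. After random smoothing, this bounds all derivatives of the network, and locality transfers those bounds to the derivatives of $e$ in (4).

## Implementation

### An Optimal Discretization

Let $Q$ reconstruct a function from its samples by local polynomial fits. Let $S_h$ average a function over rotations of angle at most $h$. Both are specified in the Proof section. We use

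$$A(f)=F(S_{r/4}Qf).\tag{6}$$

**Theorem 3.** *Let $F$ be a nonconstant pooled PDO feature of order $k$, let $s,M>0$, and let $K$ be bounded in $C^{k+1}$. On quasi-uniform meshes there are $C,D,r_0$ such that the following holds for $D\rho\le r\le r_0$.*

*(a) The network (6) is $r$-local and satisfies $|A-F|\le Cr$ on $K$. If $\omega(s)<\infty$, then $\mathrm{Err}_{s,M}(A)\le C\rho^sr^{-\omega(s)}$.*

*(b) If $\ell$ is first cut off outside a large bounded set of jets, the network is still $r$-local and within $Cr$ of $F$ on $K$, and $\mathrm{Err}_{s,M}(A)\le C\min\{1,\rho^sr^{-k}\}$.*

### Invariance Error Analysis

The **optimal error** is the infimum of (2) over the networks admitted in Theorem 2. Enlarging $M$ or $K$, or reducing $\delta$, does not change its order in the results below. A feature of order $k\ge1$ has **full order** if $E$ has order exactly $2k$. An example with $k=2L$ is $\int h(\Delta^Lf)$, for any smooth nonaffine $h$.

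**Corollary 1.** *On quasi-uniform meshes with $D\rho\le r\le r_0$, the optimal error is $\Theta(\rho^sr^{-\omega(s)})$ whenever $\omega(s)\le s$. For a feature of full order $k$, it is*

$$\Theta\big(\min\{1,\rho^sr^{-k}\}\big)\quad(s\le k),\qquad\Theta\big(\rho^sr^{-(2k-s)_+}\big)\quad(s\ge k).$$

Thus, for $s\le k$, a full-order feature can have vanishing error exactly when $r/\rho^{s/k}\to\infty$.

By Theorems 2 and 3, a nonconstant feature can have vanishing error with $r=O(\rho)$ exactly when $\omega(s)<s$. We then call it **realizable on $C^s$**.

**Theorem 4.** *A feature realizable on $C^s$ can be written with a density of order at most $2\lceil s\rceil-2$. If $s\le2$, it belongs to one of three families:*

- *$d=0$: $F(f)=\int h(f)$.*
- *$d=1$: $F(f)=\int h(f,|\nabla f|)$, and $F$ is not in the first family.*
- *$d=2$: $E(f)=\lambda\det\nabla^2f+a:\nabla^2f+b$, where $\lambda,a,b$ depend on $(f,\nabla f)$ and $\lambda\not\equiv0$.*

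*For $s\le2$, a nonconstant feature in family $d$ is realizable exactly when $s>2d/(d+1)$. Its optimal error on quasi-uniform meshes, with $D\rho\le r=O(\rho)$, is then $\Theta(\rho^{(d+1)s-2d})$.*

An example with $d=2$ is

$$V(f)=\frac13\int f\det N_f,\qquad N_f=\nabla^2f+f\,\mathrm{Id}.\tag{7}$$

If $f$ is the support function of a smooth convex body, $V(f)$ is its volume. Its Euler–Lagrange operator is $\det N_f$.

| Feature | Realizable exactly for | Optimal error |
|---|---|---|
| $\int f^2$ | $s>0$ | $\rho^s$ |
| $\int\lvert\nabla f\rvert^2$ | $s>1$ | $\rho^{\min\{s,\,2s-2\}}$ |
| $V(f)$ | $s>4/3$ | $\rho^{\min\{s,\,3s-4\}}$ |
| $\int(\Delta^Lf)^2$ | $s>2L$ | $\rho^{\min\{s,\,2s-4L\}}$ |

*Table 2: Orders of the optimal error on quasi-uniform meshes, with $D\rho\le r=O(\rho)$.*

### One-Ring Stencils on the Icosahedral Mesh

The density in (7) is a linear combination of cubes of first-layer outputs. One PDO-eS²CNN layer with a cubic activation therefore computes it. Let $\widehat\nabla^2$ be the least squares Hessian, and let the pooling weights $m_x$ be positive and comparable to $\rho^2$. The discretized network is

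$$V_{\rm LS}(f)=\frac13\sum_{x\in X}m_xf(x)\det\big(\widehat\nabla^2f(x)+f(x)\mathrm{Id}\big).$$

The same samples can be used differently. For a triangle $t$, let $p_t\in\mathbb R^3$ satisfy $\langle p_t,y\rangle=f(y)$ at its three vertices. List the triangles around $x$ counterclockwise as $t_1,\dots,t_q$, with cyclic indices, and put

$$a_x(f)=\frac12\sum_{i=1}^q\det(x,p_{t_i},p_{t_{i+1}}),\qquad V_X(f)=\frac13\sum_{x\in X}f(x)a_x(f).\tag{8}$$

**Theorem 5.** *On sufficiently fine icosahedral meshes:*

*(a) For $0<s\le2$ and sufficiently large $M$, $\mathrm{Err}_{s,M}(V_{\rm LS})\ge c\rho^{2s-4}$.*

*(b) For $4/3<s\le2$ and every $M$, $\mathrm{Err}_{s,M}(V_X)\le C\rho^{3s-4}$. Moreover, $V_X\to V$ uniformly on bounded subsets of $C^3$.*

By Theorem 2, neither the rate in (b) nor the threshold $4/3$ can be improved with $O(\rho^{-2})$ vertices and radius $O(\rho)$.

## Conclusions

The Euler–Lagrange operator of a pooled feature decides whether small stencils can make it rotation invariant on $C^s$, and at what rate. Better numerical formulas can help greatly, as (8) shows. With $O(\rho^{-2})$ vertices and radius $O(\rho)$, however, no choice of mesh, activation or weights improves on the exponent $s-\omega(s)$ of a realizable feature.

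The analysis is theoretical and worst-case, and covers pooled outputs of single-channel signals. One regime remains open. If $\omega(s)>s$ and the feature does not have full order, our bounds need not match when $r/\rho$ grows.

## Proof

Constants $c,C,D$ may change between occurrences. They never depend on $\rho$, $r$ or $A$. We use three standard tools.

First, Hölder norms satisfy the product inequality

$$\|uv\|_t\le C(\|u\|_0\|v\|_t+\|u\|_t\|v\|_0).\tag{9}$$

A sum of functions with disjoint supports has norm at most a constant times the largest of their norms.

Second, a quasi-uniform set $Z$ of spacing $h$ carries a smooth partition of unity $(\psi_z)$ with supports of radius $O(h)$. Every partial sum $\chi$ satisfies $0\le\chi\le1$ and $\|\chi\|_t\le C_th^{-t}$. If $Z$ is a maximal $h$-separated set, we take the supports inside $B(z,2h)$. For any fixed $D$, we can color $Z$ with boundedly many colors so that points of one color are more than $Dh$ apart.

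Third, let $S_hf$ be the average of $\pi_Rf$ against a smooth probability density on $SO(3)$. The density is a rescaled bump that depends only on the rotation angle and is supported in angles at most $h$. Then $S_h$ commutes with rotations. Differentiating along rotation fields gives the usual mollifier estimates, for integers $i\ge0$:

$$\|S_hf\|_i\le Ch^{-(i-t)_+}\|f\|_t,\qquad\|S_hf-f\|_i\le Ch^{t-i}\|f\|_t.\tag{10}$$

The first holds for $t\ge0$, and the second for $0\le t-i\le2$.

**Lemma 1.** *Let $Z$ be quasi-uniform with small spacing $h$, and fix an integer $p\ge0$. There is a map $Qu=\sum_zu_zb_z$, with $b_z$ smooth and supported in $B(z,Dh)$, such that $\|Qu\|_t\le C_th^{-t}|u|_\infty$ for $t\ge0$. Writing $Qf=Q(f|_Z)$, we have, for $0<t\le p+1$,*

$$\|Qf-f\|_0\le Ch^t\|f\|_t,\qquad\|Qf\|_t\le C\|f\|_t.$$

**Proof.** In the chart at $z$, fit a polynomial $q_z$ of degree $p$ by least squares to the data in $B(z,D'h)$. On a disc, the gradient of such a polynomial is at most $C_p$ times its supremum divided by the radius. For large $D'$, its supremum is therefore at most twice its maximum on the data points. There are boundedly many such points, so the fit is uniformly bounded and reproduces polynomials.

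Set $Qu=\sum_z\psi_zq_z$. The support and first norm bounds follow by scaling. Let $T_z$ be the Taylor polynomial of $f$ of degree $\lceil t\rceil-1$. On the cap, both $f-T_z$ and $q_z-T_z$ have supremum $O(h^t\|f\|_t)$ and $C^t$ norm $O(\|f\|_t)$. Apply (9) on each cap to $Qf-f=\sum_z\psi_z(q_z-f)$, and use bounded overlap. ∎

For the next two lemmas, fix $\sigma\ge s$ and a constant $\Lambda$. Let $Z$ be a maximal $r$-separated set, unrelated to $X$. Call $\phi$ **small** if $\|\phi\|_0\le\Lambda r^\sigma$ and $\|\phi\|_s\le\Lambda$. For a sufficiently large constant $M$, put

$$\varepsilon=\mathrm{Err}_{s,M}(A),\qquad T=\lceil r^\sigma\rho^{-s}\rceil,\qquad\eta=\mu T\varepsilon.\tag{11}$$

**Lemma 2.** *Let $\|f\|_s\le\Lambda$. For every fixed $D$,*

$$\sum_{z\in Z}\sup\big\{|A(f+\phi)-A(f)|:\ \phi\text{ small},\ \operatorname{supp}\phi\subset B(z,Dr)\big\}\le C\eta.\tag{12}$$

*Also, $|A(f+\phi)-A(f)|\le C\eta$ for every small $\phi$.*

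**Proof.** Take a fine partition of unity whose supports have radius $\rho/50$. A rotation $R$ *hides* a bump if its support misses $R^{-1}X$. Adding a function that vanishes on $R^{-1}X$ does not change $A\circ\pi_R$. It therefore changes $A$ by at most $2\varepsilon$, provided both signals have norm at most $M$.

Given rotations $R_1,\dots,R_m$, call $z$ *clear* if each bump meeting $B(z,Dr)$ is hidden by one of them. We claim that $m=O(\mu)$ rotations, possibly random, make each $z$ clear with probability at least $1/2$.

If $X$ is $\rho$-separated, use the identity and the rotations by $\rho/2$ about two orthogonal axes. Suppose a support contains $x\in X$. One of the two rotations moves $x$ by at least $\rho/4$. It leaves every other mesh point at least $\rho/2$ from $x$, so it hides the bump. Thus every $z$ is clear.

If instead $|X|\le\rho^{-2}$, a uniform random rotation hides a given bump with probability at least $1/2$, by a union bound. Each cap meets $O((r/\rho)^2)$ bumps, so $O(\mu)$ independent rotations suffice.

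Now color $Z$ so that caps $B(z,Dr)$ of one color are more than $2r$ apart. Fix a color, and choose a small $\phi_z$ supported in each of its caps. For a set $I$ of clear points of this color, let $\phi=\sum_{z\in I}\phi_z$. No term of (1) sees two of these supports. Hence

$$A(f+\phi)-A(f)=\sum_{z\in I}\big(A(f+\phi_z)-A(f)\big).\tag{13}$$

Assign each bump meeting these caps to a rotation that hides it. Let $\chi_l$ be the sum of the bumps assigned to $R_l$. Pass from $f$ to $f+\phi$ by adding $\chi_1\phi/T,\dots,\chi_m\phi/T$ in turn, and repeating this $T$ times. The intermediate signals have the form

$$f+\frac iT\phi+\frac{\chi_1+\dots+\chi_l}T\phi.$$

By (9), their norms are at most $C\Lambda(1+\rho^{-s}r^\sigma/T)\le M$. So (13) is at most $2mT\varepsilon$ in absolute value.

Apply this to the clear points with positive increments, and then to those with negative increments. Taking expectations gives $\sum_z|A(f+\phi_z)-A(f)|\le8mT\varepsilon$ for this color. Taking suprema and summing over colors proves (12).

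For the last assertion, write $\phi=\sum_z\psi_z\phi$ at scale $r$ and add one color at a time. By (9), the pieces are small and the intermediate signals are bounded, with $\Lambda$ enlarged by a constant factor. Use additivity as in (13), followed by (12). ∎

Take $Q$ from Lemma 1 for $Z$, with $p+1\ge\sigma$. Let $(\xi_z)$ be independent variables with a fixed smooth density supported in $[-1,1]$. Define

$$G(u)=\mathbb E\,A\big(Q(u+r^\sigma\xi)\big),\qquad u\in\mathbb R^Z.$$

This is a locally bounded function convolved with a smooth compactly supported kernel, so it is smooth. We write $G(f)=G(f|_Z)$.

**Lemma 3.** *The derivative $\partial_zG$ depends only on coordinates within $Dr$ of $z$. If $\|f\|_\sigma\le\Lambda$, then $|G(f)-A(f)|\le C\eta$, and for every $j\ge0$,*

$$\sum_{z_0,\dots,z_j}\ \sup_{|u-f|_Z|_\infty\le r^\sigma}|\partial_{z_0}\cdots\partial_{z_j}G(u)|\le C_j\eta\,r^{-(j+1)\sigma}.\tag{14}$$

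**Proof.** Each term of $A\circ Q$ depends on coordinates in a cap of radius $O(r)$. This proves the first claim. By Lemma 1, $Qf-f+r^\sigma Q\xi$ is small, with a larger $\Lambda$. The second claim follows from Lemma 2.

For (14), put $a(\zeta)=A(Qf+r^\sigma Q\zeta)$ and differentiate the kernel. Each derivative in (14) equals $r^{-(j+1)\sigma}$ times an integral of $a$ over $[-2,2]^Z$. The kernel in that integral has $L^1$ norm at most $C_j$, since at most $j+1$ of its factors are differentiated. It has integral zero in $\zeta_{z_0}$.

We may therefore subtract from $a(\zeta)$ its value with $\zeta_{z_0}$ set to zero. The difference depends only on coordinates within $Dr$ of $z_0$, so we can set all other coordinates to zero. It is then at most twice the summand at $z_0$ in (12), with base signal $Qf$ and larger constants. Each $z_0$ occurs in boundedly many tuples with a nonzero derivative. Summing proves (14). ∎

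**Proof of Theorem 1(a).** Take $\sigma=s$, so that $\eta\le2\mu(r/\rho)^s\varepsilon$, and put $k=\lceil2s\rceil-1$. For a $k$-jet $J$ with value $J_0$, let $q_{z,J}$ be the polynomial with that jet in the chart at $z$. Since $\partial_zG$ uses only nearby coordinates, we can define the smooth function

$$\ell_z(J)=J_0\int_0^1\partial_zG(tq_{z,J})\,dt.$$

If $\|f\|_{2s}\le1$ and $J=J^kf(z)$, then $|f-q_{z,J}|\le Cr^{2s}\le r^s$ on $B(z,Dr)$. The mean value theorem and (14) with $j=1$, applied at $tf$, give

$$G(f)-G(0)=\int_0^1\sum_zf(z)\,\partial_zG(tf)\,dt=\sum_z\ell_z(J^kf(z))+O(\eta).$$

Apply this to $\pi_Rf$ and average over $R$. By Lemma 3, $G(\pi_Rf)=A(f)+O(\eta)$. The rotated chart at each $z$ is uniformly distributed over positions and orientations. The average of $G(0)+\sum_z\ell_z$ is therefore a feature of the form (3). ∎

**Proof of Theorem 1(b).** Again take $\sigma=s$. Choose equally spaced levels $-1=t_0<\dots<t_q=1$, with gap between $r^s/2$ and $r^s$. Order $Z$, and let $\chi_{<z}$ and $\chi_{\le z}$ be the partial sums of its partition of unity. For a signal $g$ with values in $[-1,1]$, put $g_i=\min(g,t_i)$ and

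$$I_{z,i}(g)=A\big(g_i+\chi_{\le z}(g_{i+1}-g_i)\big)-A\big(g_i+\chi_{<z}(g_{i+1}-g_i)\big).$$

These increments sum to $A(g)-A(-1)$. The two signals in $I_{z,i}$ differ only on $B(z,2r)$, so the increment depends only on their values on $B(z,4r)$.

Compare $g=f$ with the constant $c=f(z)$. On $B(z,5r)$ we have $|f-c|\le Cr^s$. If $t_{i+1}\le c-Cr^s$, the truncations agree there and the two increments are equal. If $t_i\ge c+Cr^s$, both increments vanish.

Boundedly many indices $i$ remain. For them, all four signals involved have bounded $C^s$ norm and are within $Cr^s$ of $f$ on $B(z,5r)$. Multiply their differences from $f$ by a cutoff that equals one on $B(z,4r)$ and is supported in $B(z,5r)$. This preserves the increments and makes the differences small. Lemma 2 gives

$$A(f)=A(-1)+\sum_zH_z(f(z))+O(\eta),\qquad H_z(c)=\sum_iI_{z,i}(c).$$

Apply this to $\pi_Rf$, average over $R$, and use $A(-1)+\sum_zH_z(c)=H(c)$. ∎

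**Proof of Theorem 2.** Let $\tau=\min\{\sigma,\omega(\sigma)\}$. Choose indices in (4) with

$$W-j\sigma\ge\tau,\qquad W=\sum_{i=1}^j|\alpha_i|.$$

In the chart at the north pole, write $E(f)=\tilde e(x,(\partial^\alpha f(x))_\alpha)$, so that $\tilde e(0,\cdot)=e$. Let $\tilde e_*$ be its derivative in $u_{\alpha_1},\dots,u_{\alpha_j}$. Choose a smooth $f_0$ on whose jet $\tilde e_*$ is nonzero at the pole. Then choose a smooth $\beta$, supported near the pole, such that $\int\beta\,\tilde e_*(f_0)>0$.

Let $v:\mathcal S^2\to\mathbb R^2$ be the projection onto the first two coordinates. It agrees with the chart near the pole. Put

$$\Gamma(x_0,\dots,x_j)=\beta(x_0)\prod_{i=1}^j\frac{(v(x_i)-v(x_0))^{\alpha_i}}{\alpha_i!}.$$

Expand $\Gamma$ as a finite sum of products $g_{l_0}(x_0)\cdots g_{l_j}(x_j)$ of smooth functions. Set $f_t=f_0+\sum_lt_lg_l$. Let $\mathcal P$ be the corresponding sum of the operators $\partial_{t_{l_0}}\cdots\partial_{t_{l_j}}$.

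The derivative $D^{j+1}F$ is obtained by differentiating $\int g_{l_0}E(f)$ in the other $j$ directions. At $x_i=x_0$, the $i$-th factor of the product in $\Gamma$ has derivative one of index $\alpha_i$, and all its other derivatives in $x_i$ vanish. Consequently

$$\mathcal PF(f_t)=\int\beta\,\tilde e_*(f_t)\ge b>0$$

for $t$ in a small closed ball. Let $K$ be the set of these $f_t$.

For the smoothed network, the chain rule gives

$$\mathcal PG(f_t)=\sum_{z_0,\dots,z_j}\Gamma(z_0,\dots,z_j)\,\partial_{z_0}\cdots\partial_{z_j}G(f_t).$$

Only tuples of diameter $O(r)$ contribute, and on them $|\Gamma|\le Cr^W$. By (14), $|\mathcal PG(f_t)|\le C\eta r^{\tau-\sigma}$. Lemma 3 also gives $|F(f_t)-G(f_t)|\le\delta+C\eta$.

Integrate $\mathcal P(F-G)$ against a fixed smooth probability density supported inside the ball, and move $\mathcal P$ onto that density. We obtain

$$b\le C\delta+C\eta+C\eta r^{\tau-\sigma}.$$

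Choose $\delta$ so that $C\delta\le b/2$. Since $r\le1$ and $\tau\le\sigma$, it follows that $\eta\ge cr^{\sigma-\tau}$. Finally, $1/T\ge\frac12\min\{1,\rho^sr^{-\sigma}\}$, and (11) gives (5). ∎

**Proof of Theorem 3.** Use Lemma 1 on $X$, with $p+1\ge\max\{s,k+1\}$, and write $S=S_{r/4}$. The density of $F(SQf)$ at a point uses samples within $r/4+O(\rho)$ of it. Splitting the integral into cells of diameter at most $r/4$ proves locality when $D$ is large. For $f\in K$, Lemma 1 and (10) give

$$\|SQf-f\|_k\le Cr^{-k}\rho^{k+1}+Cr\le Cr.$$

This proves the approximation claim.

Now let $\|f\|_s\le M$, and put $g=Sf$ and $v=S(Qf-f)$. Then $\|v\|_i\le C\rho^sr^{-i}$. Hence, for $0\le t\le1$,

$$\|g+tv\|_i\le Cr^{-(i-s)_+}.$$

If $\omega(s)<\infty$, every monomial of $E(g+tv)$ in the derivatives of order above $s$ has a bounded coefficient and size $O(r^{-\omega(s)})$. Therefore

$$|A(f)-F(Sf)|=\Big|\int_0^1\!\!\int v\,E(g+tv)\,dP\,dt\Big|\le C\rho^sr^{-\omega(s)}.$$

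The functional $F\circ S$ is exactly invariant, which proves (a).

For (b), multiply $\ell$ by a smooth invariant cutoff that equals one on a neighborhood of the closure of the jets of $K$. The new density is bounded and Lipschitz. The corresponding difference is at most $C\min\{1,\|v\|_k\}$, and the same argument applies. ∎

**Proof of Corollary 1.** The first statement combines Theorem 2 at $\sigma=s$ with Theorem 3(a).

In a chart, each term of $E$ arises by applying at most $k$ total derivatives to a function of position and the $k$-jet. Each differentiation raises the total excess over $k$ by at most one. So $E$ is polynomial in the derivatives of order above $k$, with $\sum_i(|\alpha_i|-k)\le k$ in each monomial.

For $s\ge k$, this gives $\omega(s)\le(2k-s)_+$. Full order gives equality, and the first statement applies. For $s\le k$, use Theorem 2 at $\sigma=k$, where $\omega(k)=k$, together with Theorem 3(b). ∎

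**Proof of Theorem 4.** If $E$ has order $q$, then $\omega(s)\ge q-s$, so realizability forces $q<2s$. The linearization of $E$ is formally self-adjoint because $D^2F$ is symmetric. Taking the adjoint reverses the sign of a real scalar principal part of odd order. Hence $q$ is even, and $q\le2\lceil s\rceil-2$. The identity

$$F(f)=F(0)+\int f\int_0^1E(tf)\,dt\,dP$$

proves the first claim. It also shows that $q=0$ gives family $d=0$.

For $s\le2$, the remaining case is $q=2$. Write $e=e(u,p,H)$, with $p=\nabla f$ and $H=\nabla^2f$, and put $a^{ij}=\partial e/\partial H_{ij}$. Self-adjointness says

$$\partial e/\partial p_j=\nabla_ia^{ij}.\tag{15}$$

We can add $\xi\otimes\xi\otimes\xi$ to $\nabla H$ at a point without changing the 2-jet. Doing so in (15) and contracting with $\xi_j$ shows that the quadratic form $D_H^2e$ vanishes on every $\xi\otimes\xi$. It thus vanishes on the cone $\det=0$, and is a scalar multiple of $D_H^2\det$.

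That scalar does not depend on $H$. Indeed, in coordinates that diagonalize $\det$, the mixed second derivatives of $e$ vanish. Each pure second derivative then depends only on its own coordinate, while all three are fixed nonzero multiples of the scalar. Thus $e$ is $\lambda(u,p)\det H$ plus a function affine in $H$. If $\lambda\not\equiv0$, we have family $d=2$.

If $\lambda\equiv0$, the terms of (15) that are linear in $H$ give

$$2\,\partial_{p_j}a^{kl}=\partial_{p_k}a^{lj}+\partial_{p_l}a^{kj}.$$

So $\partial_pa$ is totally symmetric. It follows that $a=-D_p^2\ell_1$ for the invariant density

$$\ell_1(u,p)=-\int_0^1(1-t)\,a(u,tp)[p,p]\,dt.$$

The Euler–Lagrange operator of $F-\int\ell_1$ has order at most one, and hence order zero. This gives family $d=1$.

For $d=0$, $\omega(s)=0$. For $d=1,2$, we have $q=2$, which excludes $s\le1$. For $1<s\le2$, (4) gives $\omega(s)=d(2-s)$. The thresholds and rates follow from Corollary 1. ∎

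**Proof of Theorem 5.** We first record the geometry of the mesh. Let $l_n$ be the longest edge chord at level $n$. Chord midpoints have norm at least $\sqrt{1-l_n^2/4}$, so radial projection gives $l_{n+1}\le l_n/\sqrt{4-l_n^2}$. Equivalently,

$$l_{n+1}^{-2}-\tfrac13\ge4\big(l_n^{-2}-\tfrac13\big).$$

Since $l_0<\sqrt3$, we get $l_n\le C2^{-n}$. The absolute determinant of the three vertices of a child triangle is at least a quarter of that of its parent. So edges are comparable to $\rho\asymp2^{-n}$, angles are bounded below, and the mesh is quasi-uniform.

*(a)* Consider first a stencil with neighbors $\pm v_1,\pm v_2,\pm v_3$, where $v_3=v_2-v_1$. The odd and even parts of the least squares problem decouple. The fitted Hessian therefore satisfies $H[v_i,v_i]=D_i$, where $D_i=u(v_i)+u(-v_i)-2u(0)$. Thus

$$\det H=\frac{D_1D_2-(D_1+D_2-D_3)^2/4}{\det(v_1,v_2)^2}.$$

The numerator is $3$ for a unit impulse at the center, and $-1/4$ for one at a neighbor. Writing $\mathbf 1_y$ for the impulse at $y$, we obtain

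$$\sum_y\det\big(\widehat\nabla^2\mathbf 1_y\big)=\frac{3}{2\det(v_1,v_2)^2}.\tag{16}$$

Fix a triangle of level $n_0$. Each edge vector at level $n$ is half an edge vector of its parent, up to sign and an error $O(4^{-n})$. Sum these errors over the levels. After scaling by $2^n$, each stencil interior to the fixed triangle is within $O(2^{-n_0})$ of a uniformly nondegenerate stencil of the form above. For large fixed $n_0$, continuity shows that the sum in (16) is at least $c\rho^{-4}$ there, and that the Hessian weights are $O(\rho^{-2})$.

Choose a fixed cap $U$ in the interior of this triangle. Let $\phi$ take independent, equally likely values $\pm\rho^s$ on $X\cap U$, and the value zero at the other vertices. Extend it by disjoint bumps at scale $\rho$.

The linear and cubic terms of $V_{\rm LS}(1+\phi)-V_{\rm LS}(1)$ have mean zero. The quadratic term at $x$ is

$$\tfrac13m_x\big(\det\widehat\nabla^2\phi+2\phi\operatorname{tr}\widehat\nabla^2\phi+3\phi^2\big).$$

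Its mean is at least $c\rho^{2s-2}$ at each of the $\asymp\rho^{-2}$ vertices whose stencil lies in $U$. The $O(\rho^{-1})$ boundary vertices contribute $O(\rho^{2s-3})$ in total. Some choice of signs therefore changes the output by at least $c\rho^{2s-4}$. Lemma 2, with $\sigma=s$ and $r\asymp\rho$, proves (a).

*(b)* For smooth $g$, let $C_g=(\operatorname{tr}N_g)\mathrm{Id}-N_g$. On the unit sphere, $\operatorname{div}N_g=\nabla(\Delta g+2g)$, so $\operatorname{div}C_g=0$. For Lipschitz $u$ and $v$, define

$$\mathcal B_g(u,v)=\frac12\int\big(uv\operatorname{tr}N_g-C_g[\nabla u,\nabla v]\big).$$

Integration by parts gives

$$\mathcal B_g(g,v)=\int v\det N_g,\qquad\mathcal B_g(g,g)=3V(g).\tag{17}$$

It also gives $DV(g)[v]=\frac13\int(v\det N_g+g\,C_g:N_v)=\int v\det N_g$ for smooth $v$, as claimed after (7).

Let $h$ be the continuous function equal to $\langle p_t,\cdot\rangle$ on each triangle $t$. We claim that

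$$\mathcal B_g(h,h)=\sum_xg(x)a_x(f).\tag{18}$$

On each triangle $N_h=0$, so the integrand is $-\frac12\operatorname{div}(hC_g\nabla h)$. Across an edge $\gamma$, the gradient of $h$ jumps in the normal direction. The sum $\kappa_\gamma$ of its two outward normal derivatives is constant along the edge. The divergence theorem gives

$$\mathcal B_g(h,h)=-\frac12\sum_\gamma\kappa_\gamma\int_\gamma h\,(g''+g),$$

where primes denote arclength derivatives. Since $h''+h=0$ on an edge, this equals

$$\frac12\sum_x\sum_{\gamma\ni x}\kappa_\gamma\big(h\,\partial_\tau g-g\,\partial_\tau h\big)(x).$$

Here $\tau$ is the unit tangent pointing from $x$ into $\gamma$.

For the edge between $t_i$ and $t_{i+1}$, we have $p_{t_i}-p_{t_{i+1}}=\kappa_\gamma\,x\times\tau$. Summing around $x$ gives $\sum_\gamma\kappa_\gamma\tau=0$, which removes the terms containing $\partial_\tau g$. Also, $-\kappa_\gamma\partial_\tau h(x)=\det(x,p_{t_i},p_{t_{i+1}})$. This proves (18).

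Now let $\|f\|_s\le M$, and put $p(x)=\nabla f(x)+f(x)x$. Taylor's theorem gives $f(y)-\langle p(x),y\rangle=O(|x-y|^s)$. The lower bound on angles then gives $|p_t-p(x)|\le C\rho^{s-1}$ for each triangle $t$ at $x$. Subtracting $p(x)$ from all the $p_t$ leaves $a_x$ unchanged, so

$$\sum_x|a_x(f)|\le C\rho^{2s-4}.\tag{19}$$

The same Taylor estimate gives $\|h-f\|_0\le C\rho^s$ and $\|\nabla(h-f)\|_0\le C\rho^{s-1}$. Take $g=S_\rho f$ and $v=h-g$. By (10),

$$\|f-g\|_0+\|v\|_0\le C\rho^s,\qquad\|\nabla v\|_0\le C\rho^{s-1},\qquad\|N_g\|_0\le C\rho^{s-2}.$$

Combining these bounds with (17)–(19), we find

$$\begin{aligned}3V_X(f)&=\mathcal B_g(h,h)+O(\rho^{3s-4})\\&=3V(g)+2\int v\det N_g+\mathcal B_g(v,v)+O(\rho^{3s-4})\\&=3V(S_\rho f)+O(\rho^{3s-4}).\end{aligned}$$

The functional $V\circ S_\rho$ is exactly invariant, which proves the error bound. Taking $s=2$ and using (10) proves the convergence on bounded subsets of $C^3$. ∎
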